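# Exact Solutions of Source Localization Problems With Several Reference Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Beck, Stoica, and Li showed that the least squares estimate based on squared range differences (SRD-LS) can be computed globally when all differences refer to one sensor and the data matrix has full column rank. In $\mathbb R^n$, their solution comes from a polynomial of degree $2n$. We treat any number $k$ of reference sensors, with arbitrary weights and no rank assumption. For rational data of bit length $L$, a deterministic procedure computes an exact global solution, or determines that none exists, in time $2^{O(k)}L^{O(1)}$. General methods for few quadratic constraints have $k$ in the exponent of $n$. When $n$ is part of the input, the factor $2^{O(k)}$ cannot be reduced to $2^{o(k)}$ unless the exponential time hypothesis fails. For $n\ge2$ and $k\ge3$, the worst-case algebraic degree of the weighted estimate is $2^{\Theta(k)}n$. These are complexity results, and their constants are too large for direct numerical use.**

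***Index Terms*—Algebraic degree, fixed-parameter tractability, global optimization, least squares, quadratic constraints, range differences, source localization.**

## I. Introduction

A standard way to locate a source from range differences is to square the measurement equations and apply least squares (LS) [1]–[3]. The resulting SRD-LS problem is nonconvex. For one reference sensor and a data matrix of full column rank, Beck, Stoica, and Li [1, Theorem 3.1] reduced it to a search over a scalar multiplier, and then to a polynomial equation of degree $2n$. Wu *et al.* [4] later obtained conditions that are both necessary and sufficient, again for one reference; see also [5].

One reference is not always available. If a network consists of $k$ mutually unsynchronized subarrays, each subarray needs its own. The LS problem then has $k$ unknown reference ranges, $k$ nonconvex quadratic constraints, and $k$ sign constraints.

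To our knowledge, the best worst-case guarantees for this problem come from general methods. Real algebraic geometry gives time $2^{O(n+k)}L^{O(1)}$ [6]. Following Barvinok [7], Grigoriev and Pasechnik [8] solve systems of $O(k)$ quadratic equations in $N$ variables in time $N^{O(k)}L^{O(1)}$, and announce the same bound for exact optimization. Bienstock [9] gives a polynomial-time method for a fixed number of quadratic constraints, one of them ellipsoidal. Variants of the trust region subproblem with several balls [10] have prescribed radii, whereas here the radii are unknowns that enter the objective.

In Section II we show that, for any $k$, just one multiplier enters the solution with a degree that grows with $n$. This yields an exact procedure for rational data with running time $2^{O(k)}L^{O(1)}$, in which the exponent of $L$ is an absolute constant. Section III proves that the dependence on $k$ is optimal in variable dimension under the exponential time hypothesis (ETH). It also shows that, for weighted criteria, the degree $2n$ becomes $2^{\Theta(k)}n$. Section IV extends the procedure to problems involving several quadratic forms, such as the localization of a moving source.

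The gain in running time is uniformity in $n$. For fixed $n$, the bound $2^{O(k)}L^{O(1)}$ already follows from [6], and for $k=1$ the methods of [1], [4], [5] remain preferable in practice. The degree bounds apply in every dimension $n\geq2$, including the plane.

Several ingredients are borrowed. The treatment of singular multipliers adapts the "hard case" of the trust region subproblem [11]. Deformation by high powers, followed by limits of characteristic polynomials, is classical [6], [12], [13], and limits of polynomial images are used in [8]. We give the variables unequal weights, in the spirit of multihomogeneous elimination [14]. It is the combination of these weights with the parametrization in Theorem 2.1 that removes $k$ from the exponent of $n$.

*Notation:* Boldface marks vectors and matrices, $\mathbf e_i$ is the $i$th unit vector, and $\mathcal R(\mathbf A)$ and $\mathcal N(\mathbf A)$ are the range and null space of $\mathbf A$. The adjugate $\operatorname{adj}\mathbf A$ equals $\det(\mathbf A)\mathbf A^{-1}$ when $\mathbf A$ is invertible. Running times count bit operations. A vector is computed *exactly* if each coordinate is given as an isolated root of an integer polynomial. Its *algebraic degree* is the degree over $\mathbb Q$ of the field generated by its coordinates.

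## II. Source Localization With Several Reference Sensors

### A. The MSRD-LS Approach

Let $\mathbf c_1,\dots,\mathbf c_k\in\mathbb R^n$ be the reference sensors. The $i$th measurement $d_i$ is a noisy value of $\|\mathbf x-\mathbf a_i\|-\|\mathbf x-\mathbf c\|$, where $\mathbf x$ is the source, $\mathbf a_i$ is a sensor, and $\mathbf c=\mathbf c_{j(i)}$ is its reference. Squaring gives the residual

$$
\begin{aligned}
\eta_i(\mathbf x)&=(d_i+\|\mathbf x-\mathbf c\|)^2-\|\mathbf x-\mathbf a_i\|^2\\
&=2(\mathbf a_i-\mathbf c)^T(\mathbf x-\mathbf c)+2d_i\|\mathbf x-\mathbf c\|+d_i^2-\|\mathbf a_i-\mathbf c\|^2 .
\end{aligned}\tag{1}
$$

For a positive semidefinite weight matrix $\mathbf W$, the *multireference* SRD-LS problem is

$$
(\text{MSRD-LS}):\quad \min_{\mathbf x}\ \boldsymbol\eta(\mathbf x)^T\mathbf W\boldsymbol\eta(\mathbf x). \tag{2}
$$

The SRD-LS problem of [1] is the case $k=1$, $\mathbf W=\mathbf I$. We solve the more general problem

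$$
\min_{\mathbf x\in\mathbb R^n}\ F(\mathbf x)=\mathbf x^T\mathbf Q\mathbf x+2\mathbf x^T\mathbf V\mathbf s(\mathbf x)+\mathbf s(\mathbf x)^T\mathbf S\,\mathbf s(\mathbf x), \tag{3}
$$

where $\mathbf Q$ and $\mathbf S$ are arbitrary symmetric matrices and

$$
\mathbf s(\mathbf x)=(1,\|\mathbf x\|^2,\|\mathbf x-\mathbf c_1\|,\dots,\|\mathbf x-\mathbf c_k\|)^T .
$$

Each residual (1) is linear in $(\mathbf x,\mathbf s(\mathbf x))$, so (3) contains (2). The same is true of a squared range residual $\|\mathbf x-\mathbf a\|^2-r^2$. Any number of range measurements may therefore be added without increasing $k$.

Put $\mathbf U=(\mathbf V,\mathbf c_1,\dots,\mathbf c_k)\in\mathbb R^{n\times(2k+2)}$. Then $F(\mathbf x)-\mathbf x^T\mathbf Q\mathbf x$ depends on $\mathbf x$ only through $\mathbf U^T\mathbf x$ and $\|\mathbf x\|$.

### B. Optimality Conditions

The following lemma handles singular multipliers.

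*Lemma 2.1:* Let $\mathbf H$ be symmetric, and let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathcal N(\mathbf H)$. If $\mathbf H\mathbf y\in\mathcal R(\mathbf A)$ and $\boldsymbol\Pi\mathbf y\in\mathcal R(\boldsymbol\Pi\mathbf A)$, then $\mathbf y$ is a limit of vectors of the form $\operatorname{adj}(\mathbf H+t\mathbf I)\mathbf A\boldsymbol\mu$.

*Proof:* Write $\mathbf H\mathbf y=\mathbf A\boldsymbol\mu_0$ and $\boldsymbol\Pi\mathbf y=\boldsymbol\Pi\mathbf A\boldsymbol\mu_1$. For small $t\ne0$, the matrix $\mathbf H+t\mathbf I$ is invertible. As $t\to0$,

$$
(\mathbf H+t\mathbf I)^{-1}\mathbf H\to\mathbf I-\boldsymbol\Pi,\qquad t(\mathbf H+t\mathbf I)^{-1}\to\boldsymbol\Pi .
$$

Hence $(\mathbf H+t\mathbf I)^{-1}\mathbf A(\boldsymbol\mu_0+t\boldsymbol\mu_1)\to\mathbf y$. Take $\boldsymbol\mu=(\boldsymbol\mu_0+t\boldsymbol\mu_1)/\det(\mathbf H+t\mathbf I)$. ■

For $i=1,\dots,n$, let $Z_i$ be the closure of

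$$
\{\operatorname{adj}(\mathbf Q+\lambda\mathbf I)\,(\mathbf U,\mathbf e_i)\,\boldsymbol\mu:\ \lambda\in\mathbb R,\ \boldsymbol\mu\in\mathbb R^{2k+3}\}. \tag{4}
$$

This parametrization has degree less than $n$ in $\lambda$ and is linear in $\boldsymbol\mu$.

*Theorem 2.1 (Necessary Optimality Conditions):*

i) If $\mathbf x$ is optimal for (3), then either $\mathbf x\in\mathcal R(\mathbf U)$ or there is a scalar $\lambda$ such that

$$
(\mathbf Q+\lambda\mathbf I)\mathbf x\in\mathcal R(\mathbf U),\qquad \mathbf v^T(\mathbf Q+\lambda\mathbf I)\mathbf v\ge0\ \text{ for all }\mathbf v\in\mathcal N(\mathbf U^T). \tag{5}
$$

ii) For every $\mathbf x\in\mathbb R^n$, there is $\hat{\mathbf x}\in Z_1\cup\dots\cup Z_n$ with $F(\hat{\mathbf x})\le F(\mathbf x)$.

*Proof:* Let $\mathcal V=\mathcal N(\mathbf U^T)$, and write $\mathbf x=\mathbf x_0+\mathbf w$ with $\mathbf x_0\in\mathcal R(\mathbf U)$ and $\mathbf w\in\mathcal V$. On the sphere

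$$
\Sigma=\{\mathbf x_0+\mathbf w':\ \mathbf w'\in\mathcal V,\ \|\mathbf w'\|=\|\mathbf w\|\},
$$

$F$ differs from the quadratic form of $\mathbf Q$ by a constant. In i), $\mathbf x$ minimizes this form over $\Sigma$. In ii), we may assume so after replacing $\mathbf x$ by such a minimizer.

If $\mathbf w=\mathbf 0$, then $\mathbf x=\mathbf U\boldsymbol\mu$ for some $\boldsymbol\mu$. Moreover, $\mathbf x=\lim_{\lambda\to\infty}(\mathbf Q+\lambda\mathbf I)^{-1}\mathbf U(\lambda\boldsymbol\mu)\in Z_1$, so both parts hold.

Let $\mathbf w\ne\mathbf 0$. The Lagrange multiplier rule on $\Sigma$ gives $\lambda$ such that $\mathbf H=\mathbf Q+\lambda\mathbf I$ satisfies $\mathbf H\mathbf x\perp\mathcal V$. This is the inclusion in (5). For $\mathbf x'\in\Sigma$ we have $\|\mathbf x'\|=\|\mathbf x\|$ and $\mathbf x'-\mathbf x\in\mathcal V$, so

$$
0\le\mathbf x'^T\mathbf H\mathbf x'-\mathbf x^T\mathbf H\mathbf x=(\mathbf x'-\mathbf x)^T\mathbf H(\mathbf x'-\mathbf x).
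$$

Every $\mathbf v\in\mathcal V$ with $\mathbf v^T\mathbf w\neq0$ is a multiple of some $\mathbf x'-\mathbf x$. These vectors are dense in $\mathcal V$, which proves i).

For ii), let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathcal N(\mathbf H)$. The space $\mathcal N(\mathbf H)$ is the orthogonal sum of $K_0=\mathcal N(\mathbf H)\cap\mathcal V$ and $K_1=\mathcal R(\boldsymbol\Pi\mathbf U)$. If $K_0=\{\mathbf 0\}$, Lemma 2.1 gives $\mathbf x\in Z_1$.

Otherwise, some $\mathbf e_i$ has a nonzero projection $\mathbf e'$ onto $K_0$. Let $\mathbf v_0$ be the projection of $\mathbf x$ onto $K_0$, and set

$$
\hat{\mathbf x}=\mathbf x-\mathbf v_0+\|\mathbf v_0\|\,\mathbf e'/\|\mathbf e'\| .
$$

Then $\hat{\mathbf x}\in\Sigma$ and $\hat{\mathbf x}-\mathbf x\in\mathcal N(\mathbf H)$. Thus $F(\hat{\mathbf x})=F(\mathbf x)$ and $\mathbf H\hat{\mathbf x}\in\mathcal R(\mathbf U)$. Also,

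$$
\boldsymbol\Pi\hat{\mathbf x}\in K_1+\mathbb R\mathbf e'=\mathcal R(\boldsymbol\Pi(\mathbf U,\mathbf e_i)).
$$

Lemma 2.1 gives $\hat{\mathbf x}\in Z_i$. ■

### C. Reduction to Univariate Polynomials

Substituting (4) into a general elimination algorithm would still cost $n^{O(k)}$, since the total degree is of order $n$. We need a method that pays for this degree only in the variable $\lambda$. Consider

$$
\min_{\mathbf y\in\mathbb R^N}\{f(\mathbf y):\ g(\mathbf y)=0\}, \tag{6}
$$

where $f$ and $g$ are integer polynomials of degree at most $\delta$, and $g\ge0$ on $\mathbb R^N$. Here $\delta\ge2$ is a fixed even integer.

Given positive integers $\omega_1,\dots,\omega_\nu$, a *chart of type $\boldsymbol\omega$* is an integer polynomial map $\mathbf Y:\mathbb R^\nu\to\mathbb R^N$ whose monomials $\mathbf u^{\boldsymbol\kappa}$ all satisfy $\sum_i\kappa_i/\omega_i\le1$. Define

$$
q_i=2(\delta+2)\omega_i,\qquad D=\prod_{i=1}^\nu(q_i-1),\qquad \mathcal F_{\mathbf Y}=\{\mathbf y\in\overline{\mathbf Y(\mathbb R^\nu)}:g(\mathbf y)=0\}. \tag{7}
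$$

Below, *efficiently* means in time polynomial in $D$, $N$, and the bit lengths of the coefficients.

*Lemma 2.2:* Given a chart $\mathbf Y$ and an integer polynomial $\psi(\mathbf y)$ of degree at most $\delta$, one can efficiently compute a nonzero $P_\psi\in\mathbb Z[T]$ of degree at most $D$. These polynomials have the following properties.

i) If the infimum of $f$ over $\mathcal F_{\mathbf Y}$ is finite, it is a root of $P_f$.

ii) If that infimum is attained, there is a minimizer $\mathbf y^*$ such that $P_\psi(\psi(\mathbf y^*))=0$ for all $\psi$.

*Proof:* Introduce parameters $\alpha,\beta,\gamma$, and put

$$
G(\mathbf y)=\|\mathbf y\|^{\delta+2}+\beta f(\mathbf y)+\beta\gamma g(\mathbf y),\qquad
\Phi(\mathbf u)=\sum_{i=1}^\nu\frac{u_i^{q_i}}{q_i}+\alpha G(\mathbf Y(\mathbf u)).
$$

*Construction.* The stationary points of $\Phi$ satisfy

$$
u_i^{q_i-1}=-\alpha\,\partial_i(G\circ\mathbf Y)(\mathbf u),\qquad i=1,\dots,\nu. \tag{8}
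$$

Assign to $\mathbf u^{\boldsymbol\kappa}$ the weight $\sum_i\kappa_i/q_i$. All monomials of $G\circ\mathbf Y$ and $\psi\circ\mathbf Y$ have weight at most $1/2$. The left side of (8) has weight $1-1/q_i$, and the monomials on the right have weight at most $1/2-1/q_i$. Substituting (8) therefore lowers the weight by at least $1/2$.

Call a monomial *reduced* if $\kappa_i\le q_i-2$ for all $i$. There are $D$ reduced monomials, each of weight less than $\nu$. Collect them in a vector $\mathbf m(\mathbf u)$, and expand $\psi(\mathbf Y(\mathbf u))\mathbf m(\mathbf u)$. In each round, apply (8) once to every nonreduced monomial, using the smallest admissible $i$. After $2\nu+1$ rounds only reduced monomials remain.

This produces a $D\times D$ matrix $\mathbf M$ over $\mathbb Z[\alpha,\beta,\gamma]$ such that

$$
\psi(\mathbf Y(\mathbf u))\,\mathbf m(\mathbf u)=\mathbf M\,\mathbf m(\mathbf u)
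$$

at every stationary point. One entry of $\mathbf m(\mathbf u)$ is $1$. Hence the nonzero polynomial $\chi(T,\alpha,\beta,\gamma)=\det(T\mathbf I-\mathbf M)$ vanishes at $T=\psi(\mathbf Y(\mathbf u))$.

Let $\chi_1(T,\beta,\gamma)$ be the leading coefficient of $\chi$ in $\alpha$. Let $\chi_2(T,\beta)$ be the leading coefficient of $\chi_1$ in $\gamma$, and let $P_\psi(T)$ be the leading coefficient of $\chi_2$ in $\beta$. Then $P_\psi\ne0$ and $\deg P_\psi\le D$.

*Limits.* Suppose that a polynomial in $(\mathbf z,t)$ vanishes along a sequence with $\mathbf z\to\mathbf z_0$ and $t\to\infty$. Dividing by the highest power of $t$ shows that its leading coefficient in $t$ vanishes at $\mathbf z_0$. We apply this fact three times. We may assume $\mathcal F_{\mathbf Y}\ne\emptyset$.

First fix $\beta,\gamma>0$. The function $G$ is coercive and the $q_i$ are even, so $\Phi$ has a minimizer $\mathbf u_\alpha$ for each $\alpha>0$. For all $\mathbf u$,

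$$
G(\mathbf Y(\mathbf u_\alpha))\le G(\mathbf Y(\mathbf u))+\alpha^{-1}\sum_i u_i^{q_i}/q_i .
$$

As $\alpha\to\infty$, the points $\mathbf Y(\mathbf u_\alpha)$ therefore stay bounded, and a cluster point $\mathbf y_{\beta\gamma}$ minimizes $G$ over $\overline{\mathbf Y(\mathbb R^\nu)}$. It satisfies $\chi_1(\psi(\mathbf y_{\beta\gamma}),\beta,\gamma)=0$.

Next fix $\beta>0$, and let $G_0(\mathbf y)=\|\mathbf y\|^{\delta+2}+\beta f(\mathbf y)$, which is coercive. For all $\mathbf y\in\mathcal F_{\mathbf Y}$,

$$
G_0(\mathbf y_{\beta\gamma})+\beta\gamma g(\mathbf y_{\beta\gamma})\le G_0(\mathbf y).
$$

As $\gamma\to\infty$, the points $\mathbf y_{\beta\gamma}$ stay bounded and $g(\mathbf y_{\beta\gamma})\to0$. A cluster point $\mathbf y_\beta$ thus minimizes $G_0$ over $\mathcal F_{\mathbf Y}$, and $\chi_2(\psi(\mathbf y_\beta),\beta)=0$.

Finally, $f(\mathbf y_\beta)\le f(\mathbf y)+\|\mathbf y\|^{\delta+2}/\beta$ for all $\mathbf y\in\mathcal F_{\mathbf Y}$. So $f(\mathbf y_\beta)$ tends to the infimum as $\beta\to\infty$, which proves i). If $\mathbf y^\circ$ attains the infimum, then $G_0(\mathbf y_\beta)\le G_0(\mathbf y^\circ)$ forces $\|\mathbf y_\beta\|\le\|\mathbf y^\circ\|$. A cluster point $\mathbf y^*$ is then a minimizer with $P_\psi(\psi(\mathbf y^*))=0$. None of the cluster points depends on $\psi$, which proves ii).

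*Cost.* Dividing each $\kappa_i$ by $q_i$ with remainder shows that at most $\binom{2\nu+1}{\nu}\prod_iq_i\le D^3$ monomials have weight at most $\nu+1$. No others occur. Each round raises the degree in each of $\alpha,\beta,\gamma$ by at most one. It multiplies the sum of the absolute values of the coefficients by at most a fixed number of polynomial bit length. Since $\nu\le\log_2D$, the matrix $\mathbf M$ is computed efficiently. So is the four-variable determinant $\chi$, by evaluation and interpolation. ■

The roots found for different coordinates must now be matched without trying all combinations.

*Lemma 2.3:* One can efficiently compute a list $\mathcal T\subset\mathbb C^N$ of at most $D$ points, each of algebraic degree at most $D$, that contains $\mathbf y^*$ in the situation of Lemma 2.2 ii). The real points of $\mathcal T$ with $g=0$ can be efficiently identified and ordered by the value of $f$.

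*Proof:* Let $R_j$ be the set of complex roots of $P_\psi$ for $\psi=y_j$. We build sets $\mathcal T_j\subset\mathbb C^j$ that have at most $D$ points, are closed under conjugation over $\mathbb Q$, and contain $(y_1^*,\dots,y_j^*)$ when $\mathbf y^*$ exists. Start with $\mathcal T_1=R_1$.

The set $\mathcal T_{j-1}\times R_j$ has at most $D^2$ points. Two distinct points give the same value of

$$
\psi_t(\mathbf y)=y_1+ty_2+\dots+t^{j-1}y_j
$$

for fewer than $N$ values of $t$. Hence some integer $t\in[0,ND^4]$ makes $\psi_t$ injective on this set. Find one, and let $\mathcal T_j$ consist of the points with $P_{\psi_t}(\psi_t(\mathbf y))=0$. All three properties are preserved. Take $\mathcal T=\mathcal T_N$. Each of its points has at most $D$ conjugates, which gives the degree bound.

It remains to justify the exact tests. Roots of integer polynomials can be isolated, recognized as real or not, and refined to $b$ bits in time polynomial in $b$ and the input length [6], [15]. Every other test concerns a number $\xi=w(\mathbf y,\mathbf y')$, where $w$ is an explicitly evaluable integer polynomial whose degree and coefficient lengths are polynomially bounded. The points $\mathbf y,\mathbf y'$ each have at most $D^2$ conjugates, and their coordinates are roots of polynomials $P_\psi$.

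Let $A$ be the product of the leading coefficients of those polynomials. Then $A^{\deg w}\xi$ is an algebraic integer with at most $D^4$ conjugates. By Cauchy's root bound, these have modulus at most $2^B$ for a polynomially bounded $B\ge0$. If $\xi\ne0$, their product is a nonzero integer, so

$$
|\xi|\ge|A|^{-\deg w}\,2^{-BD^4}. \tag{9}
$$

Polynomially many bits therefore decide whether $\xi=0$, and give its sign when it is real. ■

The bound (9) applies equally when comparing points from different charts, or a value of $f$ with a root of $P_f$.

### D. The Solution Procedure

Say that charts $\mathbf Y_1,\dots,\mathbf Y_J$ of a common type *cover* (6) if, for every feasible $\mathbf y$, some $\hat{\mathbf y}\in\bigcup_i\mathcal F_{\mathbf Y_i}$ satisfies $f(\hat{\mathbf y})\le f(\mathbf y)$.

*Procedure Global:*

a) For each chart, compute the polynomial $P_f$ and the list $\mathcal T$.

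b) Among the real listed points with $g=0$, select a point $\hat{\mathbf y}$ with least $f$. If there is none, report that no optimal solution exists and stop.

c) Choose a rational $t<f(\hat{\mathbf y})$ that exceeds every real root of the polynomials $P_f$ lying below $f(\hat{\mathbf y})$.

d) Compute the lists for the auxiliary problem with variables $(\mathbf y,\tau_0)$, objective $0$, constraint $g+(f-t+\tau_0^2)^2=0$, and charts $(\mathbf Y_i(\mathbf u),\tau_0)$. If they contain a real feasible point, report that (6) has no optimal solution. Otherwise output $\hat{\mathbf y}$.

*Lemma 2.4:* If the charts cover (6), Procedure Global is correct. Its running time is polynomial in $J$, $D$, $N$, and the coefficient lengths.

*Proof:* The infimum $f^*$ of (6) equals the infimum over some $\mathcal F_{\mathbf Y_i}$. If $f^*$ is attained, it is attained in one of these sets, so $\hat{\mathbf y}$ is optimal by Lemma 2.3. The auxiliary problem is then infeasible, and $\hat{\mathbf y}$ is output.

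Suppose that (6) has no optimal solution and step b) finds a point. Then $f^*<f(\hat{\mathbf y})$. By Lemma 2.2 i), $f^*$ is either $-\infty$ or a root of some $P_f$. Thus $f^*<t$, and some $\mathcal F_{\mathbf Y_i}$ contains a point $\mathbf y$ with $f(\mathbf y)<t$. The point $(\mathbf y,\sqrt{t-f(\mathbf y)})$ is feasible for the auxiliary problem and lies in the closure of the image of its $i$th chart. The zero objective attains its minimum, so step d) finds a real feasible point.

By (9), $t$ can be chosen with polynomial bit length. In step d) we clear the denominator of $t$, replace $\delta$ by $2\delta$, and use the type $(\boldsymbol\omega,1)$. This multiplies $D$ by $O(2^\nu)=O(D)$. The time bound follows from Lemmas 2.2 and 2.3. ■

*Theorem 2.2 (Exact Solution):* For rational data of bit length $L$, a deterministic procedure computes an exact global solution of (3), or reports correctly that none exists, in time $2^{O(k)}L^{O(1)}$. The solution returned has algebraic degree at most $40^{3k+4}n$. In particular, this holds for the MSRD-LS problem (2).

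*Proof:* Take $\mathbf y=(\mathbf x,\boldsymbol\tau)\in\mathbb R^{n+k}$. Let $f$ be $F$ with each $\|\mathbf x-\mathbf c_j\|$ replaced by $\tau_j^2$, and let

$$
g(\mathbf y)=\sum_{j=1}^k\left(\tau_j^4-\|\mathbf x-\mathbf c_j\|^2\right)^2 .
$$

After clearing denominators, (3) becomes an instance of (6) with $\delta=8$. By Theorem 2.1 ii), it is covered by the $n$ charts

$$
\mathbf Y_i(\lambda,\boldsymbol\mu,\boldsymbol\tau)=\big(\operatorname{adj}(\mathbf Q+\lambda\mathbf I)(\mathbf U,\mathbf e_i)\boldsymbol\mu,\ \boldsymbol\tau\big).
$$

These are computable in polynomial time, and rescaling $\boldsymbol\mu$ makes their coefficients integers. We may take $\omega=2n$ for $\lambda$ and $\omega=2$ for the other $3k+3$ variables. Then (7) gives $D\le40n\cdot40^{3k+3}$. Apply Lemmas 2.3 and 2.4. ■

## III. Lower Bounds

### A. Running Time

We use the following consequence of ETH and the sparsification lemma [16]: satisfiability of 3-CNF formulas with $v$ variables and $m$ clauses cannot be decided in time $2^{o(v+m)}$.

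*Theorem 3.1:* With $n$ and $k$ part of the input, it is NP-hard to decide whether the optimal value of (2) is zero. It is also NP-hard to find the signs of the coordinates of an optimal solution. Under ETH, neither task can be done in time $2^{o(k)}L^{O(1)}$. This holds even if $\mathbf W=\mathbf I$, the minimum is attained, and $|d_i|<\|\mathbf a_i-\mathbf c_{j(i)}\|$ for all $i$.

*Proof:* Given a formula, put $M=v+2m+1$ and use coordinates $x_0,x_1,\dots,x_M$. Among $x_1,\dots,x_{M-1}$, assign one coordinate to each variable and two private coordinates to each clause.

For a clause, define $\mathbf w$ so that $\mathbf w^T\mathbf x$ is the sum of its three signed literal coordinates and its two private coordinates, minus $x_M$. Consider sign vectors with $x_M=1$, reading $+1$ as true. The private signs can be chosen to make $\mathbf w^T\mathbf x=0$ exactly when the literal sum is not $-3$, that is, when the clause is satisfied.

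For $j=1,\dots,M$, introduce a measurement with reference $-\frac12\mathbf e_j$, sensor $-\frac72\mathbf e_j-6\mathbf e_0$, and $d=6<\sqrt{45}$. By (1), its residual is

$$
12\left(\|\mathbf x+\tfrac12\mathbf e_j\|-\tfrac12x_j-x_0-1\right). \tag{10}
$$

For $\mathbf w=\mathbf e_0$ and for each clause vector $\mathbf w$, introduce a measurement with reference $-\mathbf w$, sensor $\mathbf w$, and $d=0$. Its residual is $4\mathbf w^T\mathbf x$. In total, $k=v+3m+2$.

On a sublevel set of the objective, $x_0$ is bounded, and then (10) bounds $\|\mathbf x\|$. So the minimum is attained.

If all residuals vanish, then $x_0=0$, and (10) gives $\|\mathbf x\|^2=(3+x_j^2)/4$ for every $j\ge1$. It follows that

$$
x_1^2=\dots=x_M^2=\frac{3}{4M-1}.
$$

Conversely, every such point with $x_0=0$ makes (10) vanish, because $1+x_j/2>0$. The clause equations are homogeneous. Hence the optimal value is zero exactly when the formula is satisfiable, and then the signs of $x_j/x_M$ at any optimal solution give a satisfying assignment. Since $k=O(v+m)$ and $L$ is polynomial in $v+m$, all the claims follow. ■

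### B. Algebraic Degree

We next show that the degree bound of Theorem 2.2 has the right form in $n$ and $k$ simultaneously. The study of algebraic degree as an obstruction in location problems goes back to Bajaj [17].

We use Hilbert's irreducibility theorem [18, Ch. 9]. Given finitely many irreducible polynomials in $\mathbb Q(b)[T]$, there are infinitely many rational values of $b$ at which all of them are defined, keep their degrees, and remain irreducible.

*Theorem 3.2:* For all $n\ge2$ and $r\ge1$, there is a rational instance of (2) with $k=2r+1$ references and a positive diagonal $\mathbf W$ for which the minimum is attained and every optimal solution has algebraic degree at least $(n-1)r2^{r-1}$.

*Proof:* Let $b\ne0$ be a rational number, to be chosen. For $i=1,\dots,n-1$, use reference $\mathbf 0$, sensor $2b\mathbf e_i$, measurement $d=0$, and weight $i/(16b^2)$. For each reference $\mathbf c=\pm j\mathbf e_n$, $j=1,\dots,r$, use the two sensors $\mathbf c+2\mathbf e_n$ and $\mathbf c-2\mathbf e_n$, each with $d=1$ and unit weight.

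Write $s=\sum_{i<n}x_i^2$ and $\rho_j^\pm=\|\mathbf x\mp j\mathbf e_n\|$. Up to a constant, the objective is the coercive function

$$
\sum_{i<n}i(x_i-b)^2+\sum_{j=1}^r\left[80x_n^2+16s-24(\rho_j^++\rho_j^-)\right].
$$

Since

$$
\rho_j^++\rho_j^-\le2\sqrt{s+j^2+x_n^2}\le2\sqrt{s+j^2}+x_n^2,
$$

with equality throughout at $x_n=0$, every minimizer has $x_n=0$. Stationarity in the other coordinates gives

$$
(i+16r-\theta(s))\,x_i=ib,\qquad \theta(s)=24\sum_{j=1}^r(s+j^2)^{-1/2}. \tag{11}
$$

At a minimizer, therefore, $s>0$, both $s$ and $\theta(s)$ belong to $\mathbb Q(\mathbf x)$, and

$$
b^{-2}=\xi(s),\qquad \xi(s)\equiv\frac1s\sum_{i<n}\frac{i^2}{(i+16r-\theta(s))^2}. \tag{12}
$$

Now regard $s$ as a variable. Let $K$ be the function field generated over $\mathbb Q$ by $s$ and the $r$ functions $\sqrt{s+j^2}$. The radicands are distinct monic linear polynomials. Hence $K$ has degree $2^r$ over $\mathbb Q(s)$, and the corresponding compact Riemann surface is a connected $2^r$-sheeted cover of the $s$-sphere.

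Above $s=-j^2$ lie $2^{r-1}$ branch points. At each of them the $j$th term of $\theta$ has a simple pole and the other terms are finite. There are no other poles, so $\theta$ has degree $r2^{r-1}$. The terms of $\theta$ have disjoint sets of poles, so the $2^r$ conjugates obtained by changing their signs are distinct. Thus $K=\mathbb Q(s,\theta)$.

The function $\theta$ takes each of the $n-1$ values $i+16r$ exactly $r2^{r-1}$ times, counted with multiplicity. This happens at finite $s$, because $\theta$ vanishes above infinity. At each such point, $\xi$ has a pole of at least twice that multiplicity. Counting poles gives

$$
\Delta\equiv[K:\mathbb Q(\xi)]\ge(n-1)r2^r .
$$

Choose a rational $\gamma$ such that $\zeta=s+\gamma\theta$ generates $K$ over $\mathbb Q(\xi)$. Its minimal polynomial gives $P(T,B)\in\mathbb Q[T,B]$, irreducible of degree $\Delta$ over $\mathbb Q(B)$, with $P(\zeta,\xi)=0$.

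For an indeterminate $b$, the field $\mathbb Q(b)$ is quadratic over $\mathbb Q(b^{-2})$. Every irreducible factor of $P(T,b^{-2})$ over $\mathbb Q(b)$ therefore has degree at least $\Delta/2$. Use Hilbert's theorem to choose a rational $b\ne0$ that preserves the degrees and irreducibility of these factors. By (11) and (12), at every minimizer the number $\zeta(s)\in\mathbb Q(\mathbf x)$ is a root of one of them. Hence $[\mathbb Q(\mathbf x):\mathbb Q]\ge\Delta/2$. ■

Consider rational instances of (2) that have an optimal solution and at most $k$ references, where $k\ge3$ and $n\ge2$. By Theorems 2.2 and 3.2, the least algebraic degree of an optimal solution is $2^{\Theta(k)}n$ in the worst case. Thus, even in the plane, any method that expresses the estimate rationally in one root of a rational polynomial needs a degree exponential in $k$.

## IV. Localization Problems With Several Quadratic Forms

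Problem (3) involves two quadratic forms and $O(k)$ linear forms. More generally, let $\mathbf Q_1,\dots,\mathbf Q_h$ be symmetric $N\times N$ matrices, let $\mathbf U$ now be any $N\times p$ matrix, and put

$$
\boldsymbol\pi(\mathbf y)=(\mathbf y^T\mathbf Q_1\mathbf y,\dots,\mathbf y^T\mathbf Q_h\mathbf y,\ \mathbf U^T\mathbf y).
$$

Consider the problem

$$
\min_{\mathbf y\in\mathbb R^N}\{\varphi_0(\boldsymbol\pi(\mathbf y)):\ \varphi_l(\boldsymbol\pi(\mathbf y))=0,\ l=1,\dots,m\}, \tag{13}
$$

where the $\varphi_l$ are polynomials. An inequality can be included through a squared slack variable, which adds one linear form. For such systems the bound of [8] is $N^{O(h+p)}L^{O(1)}$. The next result removes $p$ from the exponent of $N$. The diagonal perturbation in its proof follows [8].

*Theorem 4.1:* Let $N\ge2$ and $h\ge1$. Suppose that the data of (13) are rational, of bit length $L$, and that the degrees of the $\varphi_l$ are bounded by a constant. Then an exact global solution can be computed, or its nonexistence established, in time $N^{O(h)}2^{O(p)}L^{O(1)}$.

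*Proof:* Clear denominators, and take $f=\varphi_0\circ\boldsymbol\pi$ and $g=\sum_{l\ge1}(\varphi_l\circ\boldsymbol\pi)^2$ in (6). Set $\mathbf Q_0=\mathbf I$, $\mathbf D_l=\operatorname{diag}(1^l,\dots,N^l)$, and

$$
\mathbf H(\boldsymbol\lambda,\varepsilon)=\sum_{l=0}^h\lambda_l(\mathbf Q_l+\varepsilon\mathbf D_l).
$$

For each matrix $\mathbf E$ formed from $\min\{h,N\}$ distinct columns of $\mathbf I$, define

$$
\mathbf Y_{\mathbf E}(\boldsymbol\lambda,\varepsilon,\boldsymbol\mu)=\operatorname{adj}(\mathbf H(\boldsymbol\lambda,\varepsilon))\,(\mathbf U,\mathbf E)\,\boldsymbol\mu .
$$

There are at most $N^h$ such maps, and interpolation computes them in time $N^{O(h)}L^{O(1)}$. After rescaling $\boldsymbol\mu$, they are charts with $\omega=4N$ for the $h+2$ variables $\boldsymbol\lambda,\varepsilon$ and $\omega=2$ for the others. Thus $D=N^{O(h)}2^{O(p)}$. By Lemma 2.4, it suffices to show that these charts cover the problem.

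We first claim that, for all but finitely many $\varepsilon$,

$$
\dim\mathcal N(\mathbf H(\boldsymbol\lambda,\varepsilon))\le h\quad\text{for all }\boldsymbol\lambda\ne\mathbf 0. \tag{14}
$$

Over $\mathbb C$, consider the pairs $((s:t),\boldsymbol\lambda)\in\mathbb P^1\times\mathbb P^h$ for which $\sum_l\lambda_l(s\mathbf Q_l+t\mathbf D_l)$ has nullity greater than $h$. They form a projective algebraic set, whose projection to $\mathbb P^1$ is therefore algebraic [19]. This projection omits $(0:1)$, because the nonzero polynomial $\sum_l\lambda_lz^l$ vanishes at no more than $h$ of the points $1,\dots,N$. The projection is thus finite, which proves the claim.

Fix $\mathbf y$, and let $\varepsilon>0$ satisfy (14). Let $\mathbf y_\varepsilon$ minimize $\|\mathbf z\|^2$ subject to

$$
\mathbf U^T\mathbf z=\mathbf U^T\mathbf y,\qquad \mathbf z^T(\mathbf Q_l+\varepsilon\mathbf D_l)\mathbf z=\mathbf y^T(\mathbf Q_l+\varepsilon\mathbf D_l)\mathbf y,\quad l=1,\dots,h.
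$$

Then $\|\mathbf y_\varepsilon\|\le\|\mathbf y\|$. Apply the Fritz John conditions within the affine space $\mathbf U^T\mathbf z=\mathbf U^T\mathbf y$. They give $\boldsymbol\lambda\ne\mathbf 0$ with $\mathbf H(\boldsymbol\lambda,\varepsilon)\mathbf y_\varepsilon\in\mathcal R(\mathbf U)$.

By (14), the null space of this matrix is spanned by the projections of the columns of some $\mathbf E$. Adding $t\mathbf I$ to the matrix only changes $\lambda_0$. Lemma 2.1 therefore places $\mathbf y_\varepsilon$ in the closure of the image of $\mathbf Y_{\mathbf E}$.

Let $\varepsilon\to0$ along a sequence on which $\mathbf E$ is constant and $\mathbf y_\varepsilon$ converges. The limit $\hat{\mathbf y}$ lies in the same closure and satisfies $\boldsymbol\pi(\hat{\mathbf y})=\boldsymbol\pi(\mathbf y)$. So $f$ and $g$ take the same values at $\hat{\mathbf y}$ as at $\mathbf y$, and the charts cover the problem. ■

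*Example 1:* Suppose that the source has an unknown velocity $\mathbf v$ and that range-rate differences are also measured, as in [20]. The residuals (1) and their time derivatives are affine in $\mathbf x$, $\mathbf v$, the reference ranges $\rho_j$, and their rates $\dot\rho_j$. The constrained weighted LS problem imposes

$$
\rho_j^2=\|\mathbf x-\mathbf c_j\|^2,\qquad\rho_j\ge0,\qquad\rho_j\dot\rho_j=(\mathbf x-\mathbf c_j)^T(\mathbf v-\dot{\mathbf c}_j),\qquad j=1,\dots,k.
$$

This is an instance of (13) with $p=O(k)$ and $h=3$. The three quadratic forms are $\|\mathbf x\|^2$, $\mathbf x^T\mathbf v$, and the quadratic part of the objective. For rational data, it is therefore solved exactly in time $2^{O(k)}L^{O(1)}$. ■

## V. Conclusion

Exact solvability of the SRD-LS problem extends from one reference sensor to any number $k$, with arbitrary weights and no rank assumption. For rational data, the additional references cost a factor $2^{O(k)}$ that is independent of the dimension. This factor is unavoidable under ETH when the dimension varies, and the worst-case algebraic degree of the weighted estimate is exponential in $k$ already in the plane. It remains open to determine the best base of the exponential and to find a numerically practical procedure with the same guarantee.
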